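# Pricing Vector Data: A Short Regret Proof from a Single Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng et al. price vector-database queries with a bandit algorithm called *CPB*. Their main theorem bounds its regret by an explicit multiple of $T^{(n+1)/(2n+1)}\ln T$ when the buyer response has smoothness order $n$. Three features make such analyses long: (1) every price interval runs its own learner, (2) each learner fits an inexact model to adaptively chosen prices, and (3) intervals are selected using rewards that change as the learners improve.

We give a short, self-contained proof with the same constant and failure probability at most $3/T$. Step I analyzes only the interval that contains an optimal price, using one telescoping sum. Step II bounds all other intervals by examining their last visits. The only concentration tool is the scalar Hoeffding inequality. The printed theorem needs a missing square root restored, a price normalization, and a bound on costs, and we show that it fails if any of these is omitted.

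**Index Terms:** Data Trading, Dynamic Pricing, Online Learning, Regret Analysis

## I. Introduction

### A. Background and Motivation

A seller of nearest-neighbor queries must learn both how to run each search and what to charge. Cheng, Dai, Ding, Lui, and Huang [1] assign these decisions to two nested learners. Their bound on configuration regret is logarithmic, so their overall rate is set by the pricing learner, *CPB*. This learner splits the price range into intervals, selects an interval by an upper confidence bound (UCB), and selects a price inside it by polynomial regression.

Their main result [1, Theorem 3] states that, with probability $1-\mathcal O(1/T)$, the pricing regret over $T$ rounds satisfies

$$
R\le 6\sqrt2\,\kappa\,T^{\frac{n+1}{2n+1}}\ln(\kappa T+1)\,\bigl(\beta+2(\Upsilon+\sqrt2)\bigr). \tag{1}
$$

Here $n$ and $\beta$ are smoothness parameters, $\kappa=n(n+1)/2$, and $\Upsilon$ bounds the Taylor error. A proof of (1) faces three difficulties.

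The first is the *number of learners*. The usual plan proves a regret bound in every interval and then compares the intervals' best rewards.

**Key Question 1.** *How many local learners need to be analyzed?*

The second is *inexact, adaptive regression*. The usual argument splits the estimation error into noise, approximation, and regularization terms. It then applies a vector-valued self-normalized inequality to the noise.

**Key Question 2.** *Can one scalar argument control all three terms?*

The third is *changing rewards*. Because each local learner keeps moving its price, an interval is not a stationary bandit arm.

**Key Question 3.** *Can interval selection be analyzed without estimating the value of each interval?*

### B. Key Contributions

- **One Interval.** We analyze only the learner whose interval contains an optimal price (*Key Question 1*). Smoothness is used nowhere else.
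- **One Telescoping Sum.** Noise and Taylor error enter a single scalar martingale, and regularization supplies the initial value of the sum (*Key Question 2*). No self-normalized inequality, mixture integral, or covering argument is needed.
- **One Visit per Remaining Interval.** The index of an interval at its last visit bounds its total reward deterministically (*Key Question 3*).
- **The Full Bound.** We obtain (1) for every $n\ge1$ and every horizon, even with the $\Upsilon$ term deleted. We also give a version for any price scale.

Section II discusses earlier work. Sections III and IV specify the model and the algorithm. Sections V and VI give the two steps, Section VII tests the hypotheses, and Section VIII concludes. Appendices A–D contain the entire proof.

## II. Related Works

Our argument draws on pricing with smooth demand (Section II-A), ridge regression (Section II-B), and combinations of bandit algorithms (Section II-C).

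### A. Pricing with Smooth Demand

The design of UCB over intervals with optimistic polynomial regression inside them is due to Wang, Chen, and Simchi-Levi [2]. They proved the rate in (1) and a lower bound matching it up to logarithms. Ye and Jiang [3] treat real smoothness orders. Cheng et al. [1] reach (1) through a Taylor lemma and a regret lemma for an arbitrary interval. Their proofs are in a technical report that we have not seen, and we use neither lemma.

Liu, Wang, and Singh [4] obtain a direct optimism argument by selecting the interval with the largest regression-based bound. This is the simplest earlier route to the rate that we know. It concerns a different selection rule and requires a valid confidence ellipsoid in every interval. The recent PRISM system [5] prices vector retrieval with parametric demand models.

### B. Confidence Bounds for Ridge Regression

The standard tool is the self-normalized inequality of [6]. We return to the earlier idea of tracking the squared estimation error round by round [7]. The least-squares recursion we use is classical [8], [9]; see also [10, Lemma 6]. Pairing a deterministic regression bound with a scalar martingale appears in [11], [12]. Our determinant estimate is the usual elliptical potential argument [6], [7]. We prove what we need in full, and check that the recursion absorbs the Taylor error within the radius prescribed in [1].

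### C. Combining Bandit Algorithms

Examining an arm's last pull is a familiar device in the analysis of UCB [13]. UCB over learning algorithms is studied in [14], [15]. The closest precedent for Step II is Cutkosky, Das, and Purohit [15], who require a guarantee from only one base learner. Their algorithm adds shifted indices and an elimination test. Neither is needed here, because all intervals share one bonus function.

These ingredients are therefore known. Our contribution is to combine them into an elementary proof of (1) for *CPB* itself.

## III. System Model

Section III-A describes the trading process, and Section III-B defines the regret.

### A. Online Vector Data Trading

The pricing regret of [1] concerns one query cluster $\varsigma$ under its optimal retrieval configuration $e^*$. Since *CPB* keeps separate data for each cluster and configuration, we fix this pair and write $T=T_\varsigma$.

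In round $t$, the seller posts a price $p_t\in\mathcal P=[\underline p,\bar p]\subset(0,\infty)$. It observes a response $s_t\in[0,1]$ and a cost $c_t\ge0$, and earns $r_t=s_t(p_t-c_t)$. Given the past and $p_t$, the normalized utility $y_t=r_t/p_t$ has mean $\chi(p_t)$. We write $\xi_t=y_t-\chi(p_t)$.

**Assumption 1 (Hölder Smoothness).** *For an integer $n\ge1$ and some $\beta>0$, we have $|\chi^{(k)}|\le\beta$ for $0\le k<n$, and $\chi^{(n-1)}$ is $\beta$-Lipschitz.*

This is the assumption of [1], restricted to the price variable.

**Assumption 2 (Bounded Utility).** *At every price, $y_t\in[-1,1]$.*

The upper bound is automatic, and the lower bound holds whenever the cost is at most twice the price. No noise condition is stated with the theorem in [1], but one is necessary (Section VII).

### B. Problem Formulation

Let $u(p)=p\chi(p)$, let $p^*$ maximize $u$, and put $u^*=u(p^*)$. The pricing regret is

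$$
R=\sum_{t=1}^T\bigl(u^*-u(p_t)\bigr).
$$

Each term lies in $[0,2\bar p]$. If $e^*$ is used in fewer than $T$ rounds, we continue the run to length $T$, which can only increase $R$.

## IV. Proof Framework

We state the algorithm (Section IV-A), the probabilistic tool (Section IV-B), and the decomposition that organizes the proof (Section IV-C).

### A. Algorithm Design: CPB and LAB

Set

$$
N=\lceil T^{\frac1{2n+1}}\rceil,\qquad h=\frac{\bar p-\underline p}{N},\qquad \kappa=\frac{n(n+1)}2,\qquad L=\ln(\kappa T+1),
$$

$$
A=4\sqrt2\,\kappa L(\beta+\sqrt2),\qquad \Upsilon=\frac{\beta n}{(n-1)!}\Bigl(\frac{\underline p+\bar p}{N}\Bigr)^n .
$$

Split $\mathcal P$ into $N$ closed intervals of length $h$. Write $\|v\|_M^2=v^\top Mv$.

**Interval selection (*CPB*, Algorithm 3 of [1]).** An unvisited interval has index $+\infty$. An interval with $m\ge1$ visits has index

$$
(\text{average of its } m \text{ rewards})+\frac{\bar pA}{\sqrt m}. \tag{2}
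$$

Each round visits an interval of largest index.

**Price selection (*LAB*, Algorithm 4 of [1]).** Suppose the chosen interval is $[a,a+h]$, with data $(p_i,y_i)_{i\le m}$ numbered by visit. Put $\phi(p)=((p-a)^k)_{0\le k<n}$ and $x_i=\phi(p_i)$, and define

$$
\ell_m(v)=\|v\|^2+\sum_{i\le m}(y_i-\langle v,x_i\rangle)^2,\qquad \hat\theta_m=\arg\min\ell_m,\qquad \Lambda_m=\mathrm{Id}+\sum_{i\le m}x_ix_i^\top,
$$

$$
\rho_m=\beta\sqrt\kappa+\Upsilon\sqrt m+\sqrt{2\kappa\ln(4\kappa m/\delta)}+2 .
$$

Post a price in the interval that maximizes $p\,U_m(p)$, where

$$
U_m(p)=\min\bigl\{1,\ \langle\hat\theta_m,\phi(p)\rangle+\rho_m\|\phi(p)\|_{\Lambda_m^{-1}}+\Upsilon\bigr\}.
$$

**Remark 1 (Reading the Printed Algorithms).**

1. Algorithm 3 of [1] prints $m$ in place of $\sqrt m$ in (2). The square root appears in [1, Lemma 2] and in [3], and the theorem is false without it (Section VII).
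2. The printed bonus also has a term common to all intervals, which affects no choice. Its logarithm is taken at the cluster horizon, as in the theorem.
3. *LAB* fits and prices at a single configuration, so its offset $\eta=e-e_t$ is zero. We have deleted the $\kappa-n$ features that consequently vanish, which changes no price.
4. The parameter $\delta$ is unspecified in [1]. We allow any $\delta\in[T^{-4},T^{-1}]$.
5. The printed radius is undefined at $m=0$. We allow any first price in each interval and set $\rho_0=2$.

### B. Concentration Tool

Hoeffding's lemma [16] states that a centered variable $\xi$ with range of length at most $2$ satisfies $\mathbb E e^{g\xi}\le e^{g^2/2}$. Ville's inequality [17] states that a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

Call weights $g_t$ *predictable* if each is determined before $y_t$ is observed. Applying the two facts to $\exp\sum_t(g_t\xi_t-g_t^2/2)$ gives

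$$
\Pr\Bigl[\exists\,k\le T:\ \sum_{t\le k}\bigl(g_t\xi_t-\tfrac12g_t^2\bigr)>z\Bigr]\le e^{-z}. \tag{3}
$$

If predictable weights $v_t$ always satisfy $\sum_t v_t^2\le V$, then taking $g_t=v_t\sqrt{2z/V}$ gives

$$
\Pr\Bigl[\sum_{t\le T}v_t\xi_t>\sqrt{2Vz}\Bigr]\le e^{-z}. \tag{4}
$$

### C. Regret Decomposition

Fix an interval $I^*=[a,a+h]$ containing $p^*$. We split $R$ into the regret of rounds that select $I^*$ (Step I) and that of all other rounds (Step II).

Put $\tau=T^{(n+1)/(2n+1)}$ and $\lambda=\max\{1,\bar p\}$. The theorem will follow from $R\le2\bar pT$ unless

$$
T/\tau>12\lambda^n\kappa L, \tag{5}
$$

so Step I assumes (5). This condition implies

$$
h\le1,\qquad L>9,\qquad\text{and}\qquad L>13\ \text{ if } n\ge2. \tag{6}
$$

Indeed, $N^n\ge T/\tau>\lambda^n$ gives $h\le 1$. Also $e^{L/2}>\sqrt{\kappa T}>12\kappa^{3/2}L$, whereas convexity gives $e^{L/2}\le12L$ on $[\ln2,9]$ and $e^{L/2}\le60L$ on $[\ln2,13]$.

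## V. Step I: Inside the Optimal Interval

This section addresses *Key Question 2*. Section V-A sets up the local model, and Section V-B states its guarantees. All regression quantities refer to $I^*$.

### A. Local Setup

Let $\theta=(\chi^{(k)}(a)/k!)_{0\le k<n}$ and $b(p)=\chi(p)-\langle\theta,\phi(p)\rangle$. Assumption 1 and Taylor's theorem give

$$
\|\theta\|^2\le n\beta^2,\qquad |b(p)|\le\frac{\beta h^n}{n!}\le\frac{\Upsilon}{n^2}\quad(p\in I^*). \tag{7}
$$

### B. Theoretical Analysis

**Lemma 1 (Estimation Error Bound).** *Assume (5) and $n\ge2$. With probability at least $1-1/T$, we have $\|\hat\theta_m-\theta\|_{\Lambda_m}\le\rho_m$ after every visit number $m<T$.*

Appendix A proves this by summing the increments of the squared error. Each increment contains a negative square that pays for the quadratic term in (3).

Now define

$$
B=2\beta\kappa\sqrt L+7\kappa L,\qquad \varepsilon=2\lambda\Upsilon\sqrt{nL}.
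$$

**Lemma 2 (Regret Bound in the Optimal Interval).** *Assume (5). With probability at least $1-1/T$, for every $m$, the first $m$ visits to $I^*$ incur regret at most $\bar pB\sqrt m+\varepsilon m$.*

Appendix B derives this from optimism. The bonus in (2) is large enough to cover the $\sqrt m$ term and the reward noise, so the index of $I^*$ will never fall below $u^*-\varepsilon$. Step II needs only this fact.

## VI. Step II: Outside the Optimal Interval

This section addresses *Key Questions 1 and 3*. Section VI-A treats the remaining intervals, and Section VI-B gives the main theorem.

### A. Interval Selection

**Lemma 3 (Last-Visit Bound).** *Suppose that the index of $I^*$ is at least $F$ at the start of every round, where $F\le\bar p$. Then any interval visited $m$ times earns total reward at least $mF-\bar pA\sqrt m-2\bar p$.*

The proof, in Appendix C, is deterministic and does not depend on how prices are chosen.

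### B. Regret Bound of Pricing Learning

**Theorem 1 (Regret Bound of *CPB*).** *Under Assumptions 1 and 2, for every $T\ge1$, with probability at least $1-3/T$,*

$$
R\le 6\sqrt2\,\lambda^{n+1}\kappa\,T^{\frac{n+1}{2n+1}}\ln(\kappa T+1)\,(\beta+2\sqrt2). \tag{8}
$$

*In particular, (1) holds for normalized prices $\bar p\le1$.*

Appendix D obtains the theorem from Lemmas 2 and 3. The proof uses Assumption 1 and *LAB* only on $I^*$. The bound therefore still holds if $\chi$ is discontinuous elsewhere, or if the other intervals use arbitrary pricing rules.

## VII. Evaluation of the Hypotheses

We now check that our three repairs to the printed statement are needed.

**Proposition 1 (Necessity of the Repairs).** *In each case below, there are fixed $n$, $\beta$, and $\mathcal P$ such that, for all large $T$, some instance satisfying Assumption 1 violates (1) with probability bounded away from zero:*

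*(a) the bonus is $\bar pA/m$ as printed, although $\bar p=1$ and Assumption 2 holds;*

*(b) the bonus is that of (2) and Assumption 2 holds, but $\bar p=100$;*

*(c) the bonus is that of (2) and $\bar p=1$, but costs are unrestricted.*

Appendix E gives the instances. They play no role in the proof of Theorem 1.

## VIII. Conclusion

We proved the pricing theorem of [1], with its stated constant, from one telescoping sum in one interval and a last-visit inequality for the rest. The proof also shows that smoothness matters only near an optimal price. We have not revisited the configuration bounds or the running-time bound of [1]. A natural next step is to apply Lemma 3 to configuration selection, with a bonus matched to the pricing regret.

## Appendix A: Proof of Lemma 1

Put $w_i=\|x_i\|_{\Lambda_{i-1}^{-1}}$ and $\gamma_i=w_i^2/(1+w_i^2)$. We have $\gamma_i\le\ln(1+w_i^2)$ and $\det\Lambda_i=(1+w_i^2)\det\Lambda_{i-1}$. Since $h\le1$, the trace of $\Lambda_m$ is at most $n(m+1)$. The AM–GM inequality therefore gives

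$$
\sum_{i\le m}\gamma_i\le\ln\det\Lambda_m\le n\ln(m+1). \tag{9}
$$

Because $\ell_i$ is quadratic, $\ell_i(v)=\min\ell_i+\|v-\hat\theta_i\|_{\Lambda_i}^2$. Hence the squared error is

$$
E_i:=\|\theta-\hat\theta_i\|_{\Lambda_i}^2=\ell_i(\theta)-\min\ell_i,\qquad E_0=\|\theta\|^2 .
$$

Let $b_i=b(p_i)$ and $d_i=\langle\hat\theta_{i-1},x_i\rangle-\chi(p_i)$. At visit $i$, the loss of $\theta$ grows by $(\xi_i+b_i)^2$. The minimum loss grows by

$$
\min_v\Bigl\{\|v\|_{\Lambda_{i-1}}^2+(\xi_i-d_i-\langle v,x_i\rangle)^2\Bigr\}\ \ge\ \frac{(\xi_i-d_i)^2}{1+w_i^2},
$$

by $|\langle v,x_i\rangle|\le w_i\|v\|_{\Lambda_{i-1}}$ and Cauchy–Schwarz.

Set $g_i=\frac12\bigl(b_i+(1-\gamma_i)d_i\bigr)$, so that $2g_i^2\le b_i^2+(1-\gamma_i)d_i^2$. Using $|\xi_i|\le2$,

$$
\begin{aligned}
E_i-E_{i-1}&\le(\xi_i+b_i)^2-(1-\gamma_i)(\xi_i-d_i)^2\\
&=\gamma_i\xi_i^2+4g_i\xi_i+b_i^2-(1-\gamma_i)d_i^2\\
&\le4\gamma_i+2b_i^2+4\bigl(g_i\xi_i-\tfrac12g_i^2\bigr).
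\end{aligned}
$$

The weights $g_i$, extended by zero on rounds that do not select $I^*$, are predictable. Sum over $i$ and apply (7), (9), and (3) with $z=\ln T$. With probability at least $1-1/T$, for all $m$,

$$
E_m\le n\beta^2+m\Upsilon^2+4n\ln(m+1)+4\ln T .
$$

For $1\le m<T$ and $n\ge2$,

$$
4n\ln(m+1)+4\ln T\le(2n+2)\ln\bigl((m+1)T\bigr)\le2\kappa\ln(4\kappa m/\delta).
$$

Thus $E_m\le\rho_m^2$. ∎

## Appendix B: Proof of Lemma 2

If $n=1$, then $u$ is $(1+\bar p)\beta$-Lipschitz. Every price in $I^*$ has regret at most $(1+\bar p)\beta h\le\varepsilon$, which suffices.

Let $n\ge2$ and work on the event of Lemma 1. Cauchy–Schwarz, (7), and $\chi\le1$ give, for $p\in I^*$ and $1\le m<T$,

$$
\chi(p)\le U_m(p)\le\chi(p)+2\rho_m\|\phi(p)\|_{\Lambda_m^{-1}}+2\Upsilon .
$$

For $i\ge2$, the choice of $p_i$ then gives $u^*\le p^*U_{i-1}(p^*)\le p_iU_{i-1}(p_i)$. With $\bar w_i=\min\{w_i,\frac12\}$, it follows that

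$$
u^*-u(p_i)\le2\bar p\,(\rho_{i-1}\bar w_i+\Upsilon).
$$

The truncation is valid because the right side is at least $2\bar p$ whenever $w_i\ge\frac12$. This also covers the first visit, where $w_1\ge1$.

Since $\bar w_i^2\le\frac54\gamma_i$, (9) gives $\sum_i\bar w_i^2\le\frac54nL$. Since $\delta\ge T^{-4}$, $\kappa\ge3$, and $L>13$,

$$
\rho_{i-1}-\Upsilon\sqrt{i-1}\le\beta\sqrt\kappa+\sqrt{10\kappa L}+2\le\beta\sqrt\kappa+\tfrac72\sqrt{\kappa L}.
$$

By Cauchy–Schwarz and $\sum_{i\le m}(i-1)\le m^2/2$, the first $m$ visits incur regret at most

$$
\bar p\bigl(\beta\sqrt\kappa+\tfrac72\sqrt{\kappa L}\bigr)\sqrt{5nLm}\ +\ \bar p\,\Upsilon m\bigl(\sqrt{5nL/2}+2\bigr).
$$

The first term is at most $\bar pB\sqrt m$ because $5n\le4\kappa$. The second is at most $\varepsilon m$ because $nL\ge26$. ∎

## Appendix C: Proof of Lemma 3

The case $m=0$ is trivial. At its last visit, the interval had the largest index, so that index was at least $F$. By (2), its first $m-1$ rewards sum to at least $(m-1)F-\bar pA\sqrt{m-1}$, which is also true when $m=1$. Its last reward is at least $-\bar p\ge F-2\bar p$. Adding the two bounds proves the lemma. ∎

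## Appendix D: Proof of Theorem 1

If (5) fails, then $R\le2\bar pT\le24\lambda^{n+1}\kappa L\tau$, which implies (8). So assume (5). Each of the following events fails with probability at most $1/T$.

1. The conclusion of Lemma 2 holds.
2. For every $m\le T$, the sum of $p_t\xi_t$ over the first $m$ visits to $I^*$ is at least $-2\bar p\sqrt{mL}$. This is (4) with $V=\bar p^2m$ and $z=2L$, together with a union bound over $m$.
3. The sum of $p_t\xi_t$ over rounds that do not select $I^*$ is at most $\bar p\sqrt{2TL}$. This is (4) with $V=\bar p^2T$ and $z=L$.

Assume all three. Since $r_t=u(p_t)+p_t\xi_t$, the index of $I^*$ after $m\ge1$ visits is at least

$$
u^*-\varepsilon+\frac{\bar p\,(A-B-2\sqrt L)}{\sqrt m}\ \ge\ u^*-\varepsilon .
$$

Apply Lemma 3 with $F=u^*-\varepsilon$ to the other $N-1$ intervals. Their visit counts $m_j$ satisfy $\sum_j\sqrt{m_j}\le\sqrt{(N-1)T}$. Event 3 converts their total reward into regret, and event 1 bounds the regret in $I^*$. Hence

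$$
\begin{aligned}
R&\le\bar p\Bigl(A\sqrt{(N-1)T}+2(N-1)+\sqrt{2TL}+B\sqrt T\Bigr)+\varepsilon T\\
&\le\bar p\,(A+B+L)\,\tau+\varepsilon T,
\end{aligned}
$$

where we used $N-1\le T^{1/(2n+1)}$ and $L>9$.

It remains to evaluate the constant. From $\underline p+\bar p\le2\lambda$ and $T/N^n\le\tau$,

$$
\varepsilon T\le\mu_n\lambda^{n+1}\beta\kappa\sqrt L\,\tau,\qquad\text{where}\quad \mu_n=\frac{2^{n+2}\sqrt n}{(n+1)\,(n-1)!}.
$$

Here $\mu_1=4$, $\mu_2<8$, and $\mu_{n+1}/\mu_n\le2/n$. By (6), $2+\mu_n\le2\sqrt{2L}$ for every $n$. Therefore

$$
R\le\lambda^{n+1}\kappa\tau\Bigl(4\sqrt2\,\beta L+(2+\mu_n)\beta\sqrt L+16L\Bigr)\le\lambda^{n+1}\kappa L\tau\,(6\sqrt2\,\beta+16),
$$

which implies (8). ∎

## Appendix E: Proof of Proposition 1

Take $n=2$ and $T$ large, so that the right side of (1) is $\mathcal O(T^{3/5}\ln T)$. Fix deterministic rules for ties and first prices.

**(a)** Let $\mathcal P=[\frac12,1]$ and $\beta=1$, with zero costs and fair-coin responses. Then $u(p)=p/2$. Give each interval its own independent coin sequence, and put $m=\lceil A^2\rceil$.

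By the central limit theorem, with probability bounded away from zero, the first $m$ coins of the top interval contain at most $m/2-2A$ heads. Its index after $m$ visits is then at most $\frac12-A/m$.

Apply (3) with $g_t=-1/A$ and $z=1$ to the adjacent interval. With probability at least $1-1/e$, for every $k\le T$, its first $k$ coins contain at least $k/2-A-k/(2A)$ heads. Its index then always stays at or above $\frac12-\frac1{2A}-2h$, which exceeds $\frac12-A/m$.

On these two independent events, the top interval is visited at most $m$ times. Thus $R\ge(T-m)h/2=\Omega(T^{4/5})$.

**(b)** Let $\mathcal P=[50,100]$, $\beta=1$, and $\alpha=A\sqrt{N/T}=o(1)$. Take zero costs and the deterministic response $\chi(p)=25/p+\alpha$. All rewards then lie in $[u^*-50\alpha,u^*]$.

Some interval is visited at least $T/N$ times. At its last visit, its index is at most $u^*+150\alpha$, and hence so is every index. This forces $100A/\sqrt{m_j}\le200\alpha$, so every interval has at least $T/(4N)$ visits. Consequently,

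$$
R\ge\frac T{4N}\sum_{k=0}^{N-1}\alpha kh=\frac{25}4\,\alpha T\Bigl(1-\frac1N\Bigr)\ge6A\tau .
$$

The right side of (1) is at most $3A\tau$ once $\Upsilon\le\frac12$.

**(c)** Let $\mathcal P=[\frac12,1]$ and $s_t=1-p_t$. In one market the cost is zero. In a second it equals $T^2/2$ with probability $T^{-2}$ and is zero otherwise. Both satisfy Assumption 1 with a common $\beta$ independent of $T$.

With probability at least $1-1/T$, the algorithm posts the same prices in the second market as in the first. The two per-round regrets are $(p-\frac12)^2$ and $(p-\frac34)^2$, whose sum is at least $\frac1{32}$. So in one of the markets, $R\ge T/64$ with probability at least $1-1/T$. ∎

## References

[1] J. Cheng, X. Dai, N. Ding, J. C. S. Lui, and J. Huang, "Trading vector data in vector databases," *ICDE*, 2026. Numbering and quoted formulas follow arXiv:2511.07139.

[2] Y. Wang, B. Chen, and D. Simchi-Levi, "Multimodal dynamic pricing," *Management Science*, vol. 67, pp. 6136–6152, 2021.

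[3] Z. Ye and H. Jiang, "Smoothness-adaptive dynamic pricing with nonparametric demand learning," *AISTATS*, 2024. arXiv:2310.07558.

[4] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," *AISTATS*, 2021. arXiv:2012.06076.

[5] X. Zhang, G. Kang, L. Wang, W. Gao, Z. Tan, and J. Zhan, "PRISM: Dynamic pricing system for vector retrieval services," arXiv:2612.38609, 2026.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[7] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

[8] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, pp. 211–246, 2001.

[9] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," arXiv:1112.1390, 2011.

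[10] A. Beygelzimer, F. Orabona, and C. Zhang, "Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret," *ICML*, 2017. arXiv:1702.07958.

[11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Online-to-confidence-set conversions and application to sparse stochastic bandits," *AISTATS*, 2012.

[12] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[13] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[14] R. Arora, T. V. Marinov, and M. Mohri, "Corralling stochastic bandit algorithms," arXiv:2006.09255, 2020.

[15] A. Cutkosky, A. Das, and M. Purohit, "Upper confidence bounds for combining stochastic bandits," arXiv:2012.13115, 2020.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

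[17] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
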